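# Unlabeled Data Make Every VC Class Selectively Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

In the selective learning problem of Qiao and Valiant, a learner watches an arbitrary sequence of $n$ labeled points, picks a future window, and names a model that should be nearly the best one for that window. This is known to be impossible for some classes of VC dimension 1. We show that the obstacle disappears if the learner, after committing to its window, may look at $\mathrm{polylog}(n)$ of the window's points without their labels.

For every class of VC dimension $d$ and every sequence, such a learner can estimate the errors of all models on the window simultaneously, to within $\tilde O((d/\log n)^{1/2})$. It can also output a model with excess risk $\tilde O((d/\log n)^{2/3})$. A learner that cuts the whole sequence into such windows achieves average regret $\tilde O(d/\log n)$. Here $\tilde O$ hides powers of $\log\log n$. Up to these factors, all three rates are optimal for $\log\log n\lesssim d\le\log n$, even among adaptive learners that see the entire unlabeled window. Each of the three tasks is feasible if and only if the VC dimension is finite.

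## 1 Introduction

The theorem of Vapnik and Chervonenkis [VC71] explains why learning from independent samples works. If a model class has VC dimension $d$, then $n$ labeled samples determine the test error of every model in the class up to about $\sqrt{d/n}$. We ask how much of this survives when the data form an arbitrary sequence and the test points come after the training points.

Nothing survives if the test period is fixed in advance. Drucker [Dru13] and Qiao and Valiant [QV19, QV21] found that the situation changes when the learner chooses the test period. In *selective learning*, the learner stops at some moment, announces a window of upcoming points, and outputs a model. It is compared with the best model for that very window. For a finite class $\mathcal F$, the hybrid exponential weights algorithm of [QV21] has excess risk $O((\log\log|\mathcal F|+\log\log n)/\log n)$ on every sequence.

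Behind that result lies a broad question: what structure must an arbitrary sequence have at some timescale, when it is viewed through a model class? Qiao and Valiant also showed that finite VC dimension does not suffice for selective learning. For thresholds on a line, a random binary search forces excess risk $1/2$ for every $n$. The same sequence defeats halfspaces and every other class that contains the thresholds.

We show that the VC theory returns once the learner may look at a few *unlabeled* points of its window. This models a common situation: the inputs to be classified are at hand, but their labels will arrive only after the decisions are made. The learner can then evaluate every model in the class on the window, about as accurately as $\log n$ labeled samples from the window would allow. No relation between the past and the future is assumed.

For any single window, the unlabeled points can be worthless, since the adversary can fill the window with copies of the next query of its binary search. Our results say that no sequence can do this at most positions and timescales. The proofs compare nested windows that *end at the same time*. Learners using these windows have access to the same instances and differ only in how many labels they know. The timescales therefore become the rounds of an online game on a known set of instances, where the VC dimension is the right measure of complexity.

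### 1.1 Problem Setting

Let $\mathcal F$ be a nonempty class of models $f:\mathcal X\to\{\pm1\}$ with VC dimension at most $d$, where $d\ge1$. Intervals consist of integers, $\log$ has base 2, and $n\ge4$. Given data $(x_1,y_1),\dots,(x_n,y_n)$ and a multiset $I$ of time steps, write
$$\mathrm{err}_I(f)=\frac1{|I|}\sum_{s\in I}\mathbb I[f(x_s)\ne y_s],\qquad \mathrm{exc}_I(f)=\mathrm{err}_I(f)-\min_{f'\in\mathcal F}\mathrm{err}_I(f').$$

**Problem 1 (Transductive Selective Estimation and Learning).** A labeled sequence of length $n$ is fixed in advance and revealed in order. Exactly once, after seeing some number $a<n$ of points, the learner announces a nonempty window $W=(a,a+w]\subseteq[n]$. It may then read $x_s$ for any $s\in W$. It sees no label in $W$ and nothing beyond $W$.

- In the *estimation* task, it outputs a function $\hat e:\mathcal F\to[0,1]$. Its *estimation error* is $\sup_{f\in\mathcal F}|\hat e(f)-\mathrm{err}_W(f)|$.
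- In the *learning* task, it outputs a model $\hat f\in\mathcal F$. Its *excess risk* is $\mathrm{exc}_W(\hat f)$.

If no instance of $W$ is read, the learning task is the problem of [QV21] with the binary loss. We also consider a version in which every point must be classified.

**Problem 2 (Batched Online Learning).** A labeled sequence of length $n$ is fixed in advance. Until it is exhausted, the learner chooses the length of the next batch, reads any instances of that batch, and outputs a model of $\mathcal F$ for it. The labeled batch is then revealed. The *average regret* is the fraction of the $n$ points that were misclassified, minus $\min_f\mathrm{err}_{[n]}(f)$.

**Remark (Comparison to transductive online learning).** VC classes are known to be learnable online when all instances are given in advance and each label arrives right after its prediction [BKM97, KK05]. That learner receives many rounds of feedback on the instances it was shown. Ours receives no feedback on its window before it must act. In particular, if the batch boundaries in Problem 2 are fixed in advance, an adversary can repeat one point throughout each batch, and thresholds remain unlearnable.

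### 1.2 Overview of Results

The upper bounds hold for every class of VC dimension at most $d$ and every sequence. Expectations are over the learner's randomness only. Let
$$\rho=\frac{d\,(\log\log n)^2}{\log n}.$$

**Uniform estimation on arbitrary data.** Our first result is the counterpart of the VC theorem.

**Theorem 1.** *There is an algorithm for the estimation task that reads $O(\log^5n)$ instances of its window and has expected estimation error $O(\rho^{1/2})$.*

The proof, in Section 2, rests on a regularity lemma. For a typical endpoint, one short combination of models imitates the labels at all timescales at once. A halving algorithm then learns to imitate the labels as it moves from long timescales to short ones.

**A faster rate for learning.** Minimizing the estimated error gives excess risk $O(\rho^{1/2})$. With independent samples, agnostic learning and uniform estimation have the same minimax rate. Here learning is strictly easier.

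**Theorem 2.** *There is an algorithm for the learning task that reads $O(\log^5n)$ instances of its window and has expected excess risk $O(\rho^{2/3})$.*

The algorithm, given in Section 3, uses the estimates to discard clearly bad models. This allows exponential weights to run with a large learning rate on the rest.

**Online learning of every VC class.** In Section 4, we show that a random batch length and a random offset remove the need for finite Littlestone dimension in online classification.

**Theorem 3.** *There is an algorithm for Problem 2 with expected average regret $O(\rho)$. There is also an algorithm for the learning task of Problem 1 with expected error $O(\rho)$ on every sequence that some model of $\mathcal F$ labels correctly.*

**Matching lower bounds.** Our algorithms choose their windows without looking at the data. The lower bounds allow adaptive choices and access to the whole unlabeled window.

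**Theorem 4.** *There is an absolute constant $C$ such that the following holds whenever $C\log\log n\le d\le\log n$. For each item below, there is a class of VC dimension at most $d$ on which every algorithm, for some sequence, has*

1. *expected estimation error $\Omega((d/\log n)^{1/2})$;*
2. *expected excess risk $\Omega((d/\log n)^{2/3})$;*
3. *expected average regret $\Omega(d/\log n)$.*

The proof is in Appendix A. The labels depend on random sign flips at all timescales, and the instances disclose each flip only after a delay proportional to its length. Every window then contains a large block whose sign is unknown, while the class needed to follow the flips has small VC dimension.

The upper bounds also yield a characterization, proved in Appendix B.

**Corollary 5.** *For each of the three tasks, the optimal worst-case loss on $\mathcal F$ tends to zero as $n\to\infty$ if and only if $\mathcal F$ has finite VC dimension.*

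### 1.3 Related Work

The closest work is on selective prediction and learning. Drucker [Dru13] showed that the mean of a self-chosen window of a bounded sequence can be predicted with squared error $O(1/\log n)$, and a related repetition lemma appears in [FKT17]. Qiao and Valiant [QV19] proved this rate optimal. They also obtained excess risk $O(\sqrt{|\mathcal F|/\log n})$ by estimating the losses of all models. Their later paper [QV21] contains the improved learning bound and the impossibility result quoted above. Liu and Qiao [LQ25] restrict the times at which a prediction may start. None of these papers gives the learner unlabeled data.

Several other models make VC classes learnable on adversarial sequences. The instances may be known in advance [BKM97, KK05], predictable [RT24], or smoothed [HRS21]. Livni and Singla [LS26] reveal a random *labeled* subset of the whole sequence before prediction begins. Our learner needs no assumption on the instances and never sees a future label. Qiao and Wu [QW26] study online learning with adversarially chosen batches, whereas we rely on the learner choosing them at random.

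Guarantees for learning under drift depend on the amount of drift [MM12, MU23]. For a prescribed test distribution, unlabeled test data do not by themselves make adaptation possible [BLLP10]. They do help when the labeling rule is fixed and the learner may abstain [GKKM20]. We replace such conditions by the freedom to choose the window.

Our proofs borrow several tools. Lemma 1 adapts the energy argument of weak regularity [FK99, TTV09]. Lemma 3 combines the halving algorithm [Lit88] with Lepski's method [Lep90]. Lemma 4 adapts the telescoping argument of [QV21] to unaligned windows, and Lemma 5 is due to Steinhardt and Liang [SL14]. Averaging over many timescales is also central to recent work on swap regret and calibration [DDFG24, PR24, FM26]. To our knowledge, the shared-endpoint reduction, the all-timescales form of the regularity lemma, and the delayed-disclosure construction are new.

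### 1.4 Discussion

**Further open problems.** Our bounds leave gaps of at most $(\log\log n)^2$. The lower bounds require $d\gtrsim\log\log n$, so a fixed class such as thresholds might admit better exponents. The second lower bound uses the requirement $\hat f\in\mathcal F$, and we do not know the optimal excess risk of improper learners. We also make no claim of computational efficiency.

**Estimates vs labels.** A learner that reads the whole window can convert Theorem 1 into labels. It chooses the labeling of $W$ under which the errors of the models are uniformly closest to $\hat e$. The true labeling is a candidate, so every model's error on the chosen labels is within twice the estimation error of its true error.

**The value of unlabeled data for finite classes.** Since we may take $d\le\log|\mathcal F|$, Theorem 1 gives estimation error $\tilde O(\sqrt{\log|\mathcal F|/\log n})$. Without unlabeled data, $\lfloor\log n\rfloor+1$ models already force constant error. Let model $i$ be always right or always wrong on each dyadic interval of length $2^i$, according to independent fair coins. Every window contains a dyadic interval covering more than a quarter of it, so the expected estimation error is at least $1/8$.

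## 2 The Shared-Endpoint Algorithm

We first describe the reduction used in all three upper bounds, and then prove Theorem 1. We may assume that $n$ is large and $d\le\log n$, since the bounds are trivial otherwise. Set
$$R=\lceil\log n\rceil,\qquad K=\lfloor\log_Rn\rfloor-1,\qquad m=R^4,\qquad w_j=R^{K+1-j}\quad(0\le j\le K+1).$$
Then $K\le R$, $w_0\le n$ and $w_1\le n/R$. Also set
$$N=2(Km+1)^{d+2},\qquad D=\log(2N).$$
We have $D/K=\Theta(\rho)$, so we may assume $D\le K$.

Let $T=\{w_1,\dots,n\}$, so that $|T|\ge n/2$. For an endpoint $t\in T$ and $j\in[K]$, define
$$W_j=(t-w_j,\,t],\qquad B_j=(t-w_j,\,t-w_{j+1}].$$
The windows $W_j$ are nested. The intervals $B_j$ are disjoint and consecutive, and $B_j$ covers all but a $1/R$ fraction of $W_j$. Let $S_j$ be a multiset of $m$ independent uniform time steps from $B_j$. We call $(S_1,\dots,S_K)$ the *pool*.

In the *pool game*, a player is given the time steps and instances of the entire pool. In round $j=1,\dots,K$, it produces an output and then receives the labels of $S_j$. Any strategy for this game gives a selective algorithm.

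> **Algorithm 1: Shared Endpoint**
>
> **Input:** a strategy for the pool game.
> 1. Draw $t\in T$ and $j\in[K]$ uniformly and independently, and draw the pool for $t$.
> 2. Observe the first $t-w_j$ points and announce the window $W_j$.
> 3. Read the instances at the time steps in $S_j,\dots,S_K$.
> 4. Simulate the strategy for $j$ rounds and return its last output.

The simulation is possible because $S_1,\dots,S_{j-1}$ precede the window and $S_j,\dots,S_K$ lie inside it. At most $Km=O(\log^5n)$ instances of the window are read. The game does not depend on $j$, so the algorithm plays a uniformly random round of it.

To compare labelings, define
$$\langle f,v\rangle_I=\frac1{|I|}\sum_{s\in I}f(x_s)v_s,\qquad\|v\|_I=\max_{f\in\mathcal F}|\langle f,v\rangle_I|.$$
This is a seminorm that depends only on the instances in $I$, and $\mathrm{err}_I(f)=(1-\langle f,y\rangle_I)/2$.

If the labels in different rounds were unrelated, no strategy could predict them. The next lemma shows that, for a random endpoint, they have a short common description.

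A *step* is a triple $(\xi,f,I)$ consisting of a sign, a model and an interval. For $\theta\in(0,1]$, a *$\theta$-program* is a list of steps. Its *output* $u\in[-1,1]^n$ is computed by starting from zero and applying the steps in order. The step $(\xi,f,I)$ replaces $u_s$, for each $s\in I$, by the point of $[-1,1]$ nearest to $u_s+\theta\xi f(x_s)$.

**Lemma 1 (Regularity at all timescales).** *Fix the data and $\theta\in(0,1]$. For each $t\in T$, there is a $\theta$-program with $r_t^\theta$ steps whose output $u$ satisfies $\|y-u\|_{B_j}\le\theta$ for all $j\in[K]$. These programs can be chosen so that $\mathbb E_t[r_t^\theta]\le6/\theta^2$.*

*Proof.* We build one long program for the whole sequence, in phases $j=1,\dots,K$. In phase $j$, as long as some interval $I\subseteq[n]$ of length $w_j-w_{j+1}$ has $\|y-u\|_I>\theta$, append a step $(\xi,f,I)$ with $\xi\langle f,y-u\rangle_I>\theta$.

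Before clipping, this step decreases $\sum_s(y_s-u_s)^2$ by at least $2\theta^2|I|-\theta^2|I|$. Clipping cannot increase the sum, which starts at $n$. Hence every phase ends, and
$$\sum_{\text{all steps}}|I|\le n/\theta^2.$$
Let $u^{(j)}$ be the output at the end of phase $j$.

Now fix $t$. Keep a step of phase $j$ only if its interval $I$ meets $W_j$, and replace $I$ by $I\cap W_j$. The interval $B_j$ is contained in $W_i$ for $i\le j$ and is disjoint from $W_i$ for $i>j$. The output of the shortened program therefore equals $u^{(j)}$ on $B_j$. The stopping rule of phase $j$ gives the required approximation.

A step of phase $j$ is kept for at most $|I|+w_j\le3|I|$ values of $t$. Thus $\sum_tr_t^\theta\le3n/\theta^2$, and we divide by $|T|\ge n/2$. ∎

Let $\Gamma=\{2^{-l}:0\le l\le\lfloor\log R\rfloor\}$. Given $t$, let $u^\theta$ be the output from Lemma 1 for each $\theta\in\Gamma$. Call the pool *good* if, for all $j\in[K]$, $f\in\mathcal F$ and $\theta\in\Gamma$,
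$$|\mathrm{err}_{S_j}(f)-\mathrm{err}_{W_j}(f)|\le2/R\qquad\text{and}\qquad\|y-u^\theta\|_{S_j}\le2\theta.\tag{1}$$

**Lemma 2.** *For every $t\in T$, the pool is good with probability at least $1-1/R$.*

*Proof.* Fix a vector $v$ with entries in $[-2,2]$. The VC inequality [VC71, DL01] states that, with probability at least $1-\delta$,
$$\max_f|\langle f,v\rangle_{S_j}-\langle f,v\rangle_{B_j}|=O\left(\sqrt{\frac{d\log m+\log(1/\delta)}m}\right).$$
For $\delta=R^{-3}$, the right side is below $1/R$. Take a union bound over $j$ and over the vectors $y$ and $y-u^\theta$, none of which depends on the pool. Then (1) follows, because $|\mathrm{err}_{B_j}(f)-\mathrm{err}_{W_j}(f)|\le1/R$ and $\theta\ge1/R$. ∎

The next lemma says that the labels can be guessed well in most rounds. We write $z_+=\max\{z,0\}$.

**Lemma 3.** *There is a deterministic strategy that outputs a labeling $\hat y^j\in\{\pm1\}^{S_j}$ in round $j$ and has the following guarantee. Let $\Delta_j=\|y-\hat y^j\|_{S_j}$. Then, for every $\theta\in\Gamma$,*
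$$\mathbb E\Big[\mathbb I[\text{the pool is good}]\sum_{j=1}^K(\Delta_j-8\theta)_+\Big]=O(D/\theta).$$

*Proof.* We run a halving algorithm for each accuracy level, and then combine the levels.

**One level.** Fix $\theta\in\Gamma$. By Sauer's lemma, $\mathcal F$ labels the pool in at most $(Km+1)^d$ ways. Intervals cut out at most $(Km+1)^2$ subsets of the pool. So there are at most $N$ distinct steps on the pool, and the player can list them. Give weight $(2N)^{-r}$ to each list of $r\le K$ such steps. The total weight is at most 2.

A program with output $u$ is *alive* in round $j$ if $\|y-u\|_{S_i}\le2\theta$ for all $i<j$. It *supports* a labeling $z$ of $S_j$ if $\|z-u\|_{S_j}\le2\theta$. Let $z_j^\theta$ be a labeling supported by the largest weight of alive programs. Say that level $\theta$ *fails* in round $j$ if $\|y-z_j^\theta\|_{S_j}>4\theta$.

When the level fails, no program supports both $z_j^\theta$ and the true labeling. At most half of the alive weight therefore survives the round. On a good pool, the program of Lemma 1 stays alive, so the number of failures is at most $1+Dr_t^\theta$. If $r_t^\theta>K$, this bound holds trivially.

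**Combining the levels.** Let $\theta'$ be the smallest element of $\Gamma$ for which some labeling $z$ satisfies $\|z-z_j^\lambda\|_{S_j}\le4\lambda$ for all $\lambda\in\Gamma$ with $\lambda\ge\theta'$. Output such a labeling as $\hat y^j$.

If no level $\lambda\ge\theta$ fails, the true labeling shows that $\theta'\le\theta$, and so $\Delta_j\le8\theta$. Level 1 never fails. Hence, if the largest failing level is $\lambda$, then $\Delta_j\le16\lambda$. It follows that
$$(\Delta_j-8\theta)_+\le\sum_{\lambda\in\Gamma,\ \lambda\ge\theta}16\lambda\cdot\mathbb I[\text{level }\lambda\text{ fails in round }j].$$
Summing over $j$ and applying Lemma 1 bounds the expectation in the statement by
$$\sum_{\lambda\in\Gamma,\ \lambda\ge\theta}16\lambda\left(1+\frac{6D}{\lambda^2}\right)=O(D/\theta).\qquad∎$$

*Proof of Theorem 1.* Run Algorithm 1 with the strategy of Lemma 3, and report $\hat e(f)=(1-\langle f,\hat y^j\rangle_{S_j})/2$. On a good pool, the estimation error is at most $\Delta_j/2+2/R$. Since $j$ is uniform, the expected error is at most
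$$4\theta+O\left(\frac D{\theta K}\right)+\frac3R$$
for every $\theta\in\Gamma$. Take $\theta$ within a factor of two of $\sqrt{D/K}$, which is possible because $1/R\le D/K\le1$. ∎

## 3 The Filtered Exponential Weights Algorithm

We now prove Theorem 2. Divide the $K$ rounds into *epochs* of $k$ consecutive rounds, the last of which may be shorter. We first show that one model per epoch is nearly optimal for all of that epoch's windows, on average.

**Lemma 4.** *There are models $f_1^*,\dots,f_K^*$, depending on the data and on $t$, that are equal within each epoch and satisfy*
$$\mathbb E_t\Big[\sum_{j=1}^K\mathrm{exc}_{W_j}(f_j^*)\Big]=O(k).$$

*Proof.* For $0\le i\le K+1$, partition $[n]$ into consecutive *$i$-cells* of length $w_i$, the last of which may be shorter. These partitions are nested. Fix a best model for each cell, and let $n\Lambda_i$ be the total number of mistakes when each $i$-cell uses its best model. Then $1\ge\Lambda_0\ge\dots\ge\Lambda_{K+1}\ge0$.

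Suppose that the epoch of round $j$ begins with round $i+1$, where $i=i(j)$. Let $f_j^*$ be the best model for the $i$-cell containing $t$. Since $w_j\le w_i/R$, this cell contains all of $W_j$ except with probability $O(1/R)$.

For a $(j+1)$-cell $I$, consider the best model of the $i$-cell around it. Let $\varphi(I)\ge0$ be the number of mistakes it makes on $I$ beyond the minimum for $I$. Then $\sum_I\varphi(I)=n(\Lambda_i-\Lambda_{j+1})$.

The window $W_j$ consists of whole $(j+1)$-cells and at most $w_{j+1}$ other points. If it lies within one $i$-cell, we therefore have
$$\mathrm{exc}_{W_j}(f_j^*)\le\frac1{w_j}\sum_{I\subseteq W_j}\varphi(I)+\frac1R.$$
Each cell $I$ lies in $W_j$ for at most $w_j$ values of $t$. Thus
$$\mathbb E_t[\mathrm{exc}_{W_j}(f_j^*)]\le2(\Lambda_{i(j)}-\Lambda_{j+1})+O(1/R).$$
In the sum over $j$, each difference $\Lambda_l-\Lambda_{l+1}$ appears at most $k+1$ times. The total is at most $2(k+1)+O(K/R)=O(k)$. ∎

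Plain exponential weights would pay $O(D)$ per epoch to compete with these models. This leads to excess risk $O(k/K+D/k)$, which is no better than Theorem 1. We lower the cost of an epoch by using the guessed labels to shrink the range of the losses.

Let $\mathcal F_S\subseteq\mathcal F$ contain one model for each way in which $\mathcal F$ labels the pool, so that $\ln|\mathcal F_S|\le D$. Write $e_j(f)=\mathrm{exc}_{S_j}(f)$. Let $\tilde e_j(f)$ be the same quantity computed from the labels $\hat y^j$ of Lemma 3. Then $|e_j(f)-\tilde e_j(f)|\le\Delta_j$.

> **Algorithm 2: Filtered Exponential Weights (round $j$ of the pool game)**
>
> **Input:** an epoch length $k$ and $\beta=8\theta$, where $\theta\in\Gamma$.
> 1. Compute $\hat y^j$, and choose $\tilde f_j\in\mathcal F_S$ with $\tilde e_j(\tilde f_j)=0$.
> 2. For $f\in\mathcal F_S$, set $\pi_j(f)=f$ if $\tilde e_j(f)\le2\beta$, and $\pi_j(f)=\tilde f_j$ otherwise.
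> 3. Draw $f_j\in\mathcal F_S$ with probability proportional to $\exp\big(-\frac1{3\beta}\sum_ic_i(f)\big)$, where $i$ ranges over the earlier rounds of the current epoch. Output $\pi_j(f_j)$.
> 4. After receiving the labels of $S_j$, set $c_j(f)=\min\{e_j(\pi_j(f)),3\beta\}$.

*Proof of Theorem 2.* Run Algorithm 1 with this strategy, and let $\delta_j=(\Delta_j-\beta)_+$.

**The effect of the filter.** We claim that every $f\in\mathcal F_S$ satisfies
$$e_j(\pi_j(f))\le3\beta+\delta_j\qquad\text{and}\qquad e_j(\pi_j(f))\le e_j(f)+2\delta_j.$$
If $\tilde e_j(f)\le2\beta$, then $\pi_j(f)=f$ and $e_j(f)\le2\beta+\Delta_j$, which gives both bounds. Otherwise, $e_j(\pi_j(f))\le\Delta_j\le\beta+\delta_j$, while $e_j(f)>2\beta-\Delta_j\ge\beta-\delta_j$. This proves the claim, and consequently
$$e_j(\pi_j(f))\le c_j(f)+\delta_j,\qquad c_j(f)\le e_j(f)+2\delta_j.\tag{2}$$

**One epoch.** Fix $t$ and the pool. For $z\in[0,1]$ we have $e^{-z}\le1-z/2$. So round $j$ multiplies the total weight by at most $\exp(-\mathbb E[c_j(f_j)]/(6\beta))$. Comparing with the final weight of any $f\in\mathcal F_S$ gives
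$$\sum_j\mathbb E[c_j(f_j)]\le2\sum_jc_j(f)+6\beta D,$$
with sums over the epoch. By (2),
$$\sum_j\mathbb E[e_j(\pi_j(f_j))]\le2\sum_je_j(f)+5\sum_j\delta_j+6\beta D.\tag{3}$$

**All epochs.** In each epoch, apply (3) to the model of $\mathcal F_S$ that agrees with $f_j^*$ on the pool. On a good pool, $|e_j(f)-\mathrm{exc}_{W_j}(f)|\le4/R$ for every $f\in\mathcal F$. For $k\le K$, Lemmas 2, 3 and 4 then bound the expected excess risk by
$$O\left(\frac kK+\frac D{\theta K}+\frac{\theta D}k+\frac1R\right).$$
Choose $k=\lceil K(D/K)^{2/3}\rceil$, and choose $\theta\in\Gamma$ within a factor of two of $(D/K)^{1/3}$. Every term is $O((D/K)^{2/3})=O(\rho^{2/3})$. ∎

## 4 A Near-Optimal Batched Online Algorithm

In Problem 2, the benchmark is a single model for the whole sequence. Its error varies little from one timescale to the next, and a regret bound in terms of this variation gives a faster rate. We include the short proof of that bound.

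**Lemma 5 ([SL14]).** *Let $\ell_j(f)=\mathrm{err}_{S_j}(f)$ and $\ell_0=0$. There is a strategy for the pool game whose outputs $f_j\in\mathcal F_S$ satisfy, for every pool and every $f\in\mathcal F$,*
$$\sum_{j=1}^K\mathbb E[\ell_j(f_j)]\le\sum_{j=1}^K\ell_j(f)+\frac12\sum_{j=1}^K(\ell_j(f)-\ell_{j-1}(f))^2+2D.$$

*Proof.* Let $g_j=\ell_j-\ell_{j-1}$. Before round $j$, give $f\in\mathcal F_S$ the weight $\exp\big(-\sum_{i<j}(\ell_i(f)/2+g_i(f)^2/4)\big)$. Let $Z_j$ be the total weight and $p_j$ the normalized weights. Draw $f_j$ from the distribution $q_j\propto p_je^{-\ell_{j-1}/2}$. Then
$$\frac{Z_{j+1}}{Z_j}=\frac{\mathbb E_{q_j}[e^{-g_j/2-g_j^2/4}]}{\mathbb E_{q_j}[e^{\ell_{j-1}/2}]}\le\frac{1-\mathbb E_{q_j}[g_j]/2}{e^{\mathbb E_{q_j}[\ell_{j-1}]/2}}\le e^{-\mathbb E_{q_j}[\ell_j]/2}.$$
Here we used Jensen's inequality and $e^{-z-z^2}\le1-z$ for $|z|\le1/2$. Multiply over $j$, and bound $Z_{K+1}$ below by the weight of the model that agrees with $f$ on the pool. ∎

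*Proof of Theorem 3.* If some model makes no mistakes, Lemmas 2 and 5 show that Algorithm 1 has expected error at most $2D/K+3/R=O(\rho)$. This proves the second statement.

**The batches.** For Problem 2, draw $j\in[K]$ uniformly, and then draw a uniform residue modulo $w_j$. For every $t\in T$ with this residue, make $(t-w_j,t]$ a batch. Choose its model as Algorithm 1 would for this $t$ and $j$, using a fresh pool and the strategy of Lemma 5. The uncovered prefix and suffix contain at most $2w_1\le2n/R$ points and receive arbitrary models.

Let $f^*$ be a best model for the whole sequence, and put $v_j(t)=\mathrm{err}_{(t-w_j,t]}(f^*)$. Given $j$, each $t\in T$ is selected as an endpoint with probability $1/w_j$, and its batch has length $w_j$. By Lemmas 2 and 5, the expected average regret is therefore at most
$$O\left(\frac DK+\frac1R\right)+\frac1{2nK}\sum_{t\in T}\sum_{j=2}^K(v_j(t)-v_{j-1}(t))^2.\tag{4}$$

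**The variation.** It remains to show that the double sum is $O(n)$. This is a standard square-function estimate, and it is the sliding-window form of the bound in [Dru13]. Extend the sequence of mistake indicators of $f^*$ by zero to all integers. Averaging over windows of length $w$ multiplies its Fourier transform at frequency $\alpha\in[-\pi,\pi]$ by
$$A_w(\alpha)=\frac1w\sum_{s=0}^{w-1}e^{-\mathrm i\alpha s}.$$
We have $|A_w(\alpha)-1|\le w|\alpha|$ and $|A_w(\alpha)|\le\pi/(w|\alpha|)$. Use the first bound when $w|\alpha|\le1$ and the second otherwise. Since the $w_j$ form a geometric sequence, $\sum_j|A_{w_j}(\alpha)-A_{w_{j-1}}(\alpha)|^2$ is at most an absolute constant. Parseval's identity bounds the double sum by $O(n)$, and (4) is $O(\rho)$. ∎

## A Proof of the Lower Bounds

We give one family of random sequences and use it with three settings of its parameters. A lower bound for a random sequence implies one for a fixed sequence by averaging. The parameters in this appendix are unrelated to those of Sections 2–4.

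Let $r=\lfloor c_0d\rfloor$ for a small absolute constant $c_0\le1$. Take $C$ large enough that $r\ge220+2\log\log n$. The other parameters are an odd integer $G$, an integer $k\ge1$ and a probability $p\le1/2$. They will always satisfy
$$\log n\le Gk\le3\log n,\qquad110kp\le r.\tag{5}$$

**Flips and records.** For $g\in[G]$, a *$g$-block* is a dyadic interval $(b2^i,(b+1)2^i]\subseteq[n]$ with $i\ge0$ and $(g-1)k-2\le i\le(g+1)k$. Each pair $(g,I)$, where $I$ is a $g$-block, is *flipped* independently with probability $p$. Let $\sigma_g(s)=-1$ if an odd number of flipped $g$-blocks contain $s$, and $\sigma_g(s)=1$ otherwise.

A block $I=(b,b+|I|]$ is *pending* at time $s$ if $b<s\le b+4|I|$. It is *published* at all later times. For each $g$, at most $4(2k+3)\le20k$ of the $g$-blocks are pending at any one time. The *record* at time $s$ lists the flipped pairs that have been published by then.

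**The data.** The instance $x_s$ consists of $s$, the record at time $s$, and an independent uniform vector $z_s\in\{\pm1\}^G$. Its label is
$$y_s=\mathrm{sign}\Big(\sum_{g=1}^G\sigma_g(s)z_{s,g}\Big).$$
Given the flips, $\mathbb E[y_sz_{s,g}]=\mu\,\sigma_g(s)$, where $\mu=\frac1G\mathbb E\big|\sum_gz_{s,g}\big|$. Khintchine's inequality gives $\mu\ge1/\sqrt{2G}$. Since $G$ is odd, we also have $\mu\ge1/G$.

**The class.** A model $h$ has four parameters:

- an index $g\in[G]$;
- a start time $a\in\{0,\dots,n-1\}$;
- a guess $\omega$ for the set of all flipped pairs;
- a function $\psi:[n]\to\{\pm1\}$ with at most $r$ sign changes.

Let $A$ be the set of $g$-blocks contained in $(a,n]$ that are flipped according to $\omega$. Consider an instance with time $s$ and vector $z$. The model is *awake* on it if its record is the one that $\omega$ produces at time $s$, and at most $r$ blocks of $A$ are pending at time $s$. If awake, the model predicts
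$$z_g\cdot\psi(s)\cdot(-1)^{|\{I\in A\,:\,s\in I\}|}.$$
Otherwise it predicts $z_g$. On the data we can thus write $h(x_s)=\phi_h(s)z_{s,g}$, where the sign $\phi_h(s)$ depends only on $h$, $s$ and the record at time $s$.

**Lemma 6.** *This class has VC dimension $O(r)$.*

*Proof.* Fix $q$ instances. To describe a model's predictions on them, first give $g$. Next, name an instance with the largest time $s$ among those on which the model is awake, or state that there is none. The record of this instance determines which instances with times $s'\le s$ carry the record produced by $\omega$. On all other instances, the model predicts $z_g$.

On a remaining instance with time $s'$, the prediction is determined by $\psi(s')$ and two counts: the number of blocks of $A$ pending at $s'$, and the number containing $s'$. Each counted block is pending at $s'$, so at time $s$ it is either published or still pending.

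The contribution of the published blocks is determined by the record at time $s$ and by $a$. Only the position of $a$ among the left ends of the $g$-blocks pending at the $q$ times matters. This gives at most $20kq+1$ possibilities.

At most $r$ blocks of $A$ are pending at time $s$. Their contribution is determined by how many of them have begun by time $s'$ and how many have ended before $s'$. Both counts are nondecreasing in $s'$ and lie in $\{0,\dots,r\}$, so each has at most $\binom{q+r}r$ patterns on the $q$ times. Likewise, $\psi$ has at most $2\binom{q+r}r$ patterns.

If the instances are shattered, then
$$2^q\le2G(q+1)(20kq+1)\binom{q+r}r^3.$$
Since $\binom{q+r}r\le(e(q+r)/r)^r$, this gives $q=O(r+\log(Gk))=O(r)$. ∎

**A hidden block in every window.** Suppose that the learner announces $W=(a,a+w]$. Condition on its coins, on the data up to time $a$, and on the flips of all blocks that have begun by time $a$. The later flips and the later vectors $z_s$ keep their original independent distributions. We work under this conditioning from now on, which accounts for adaptivity.

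As in [QV19], the window contains a dyadic interval $I_W$ with $|I_W|>w/4$. It is a $g$-block whenever
$$2^{(g-1)k}\le w\le2^{(g+1)k}.\tag{6}$$
This block begins after time $a$ and is still pending at time $a+w$. Hence its flips affect nothing that the learner sees before producing its output.

On the other hand, some model follows the flips almost perfectly.

**Lemma 7.** *For every $g$, there is a model $h_g$ with index $g$ and start time $a$, depending only on $W$ and the flips, such that the expected fraction of $s\in W$ with $\phi_{h_g}(s)\ne\sigma_g(s)$ is at most $2^{1-r}$.*

*Proof.* Let $\omega$ be the true set of flips. By (5), the model fails to be awake at a given time with probability at most
$$\binom{20k}rp^r\le(20ekp/r)^r\le2^{-r}.$$

When awake, the model accounts for every flipped $g$-block containing $s$, except those that also contain $a$. The sign contributed by these exceptions changes only after right endpoints of dyadic intervals containing $a$. The positive distances from $a$ to successive distinct such endpoints at least double. Indeed, the largest such interval with a given right endpoint is the left half of its parent.

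Let $\psi$ agree with this sign at the end of $W$ and reproduce its last $r$ changes inside $W$, or all of them if there are fewer. Then $\psi$ is correct outside the first $2^{-r}w$ points of $W$. ∎

*Proof of Theorem 4, Part 1.* Take $p=1/2$ and $k=\lfloor r/55\rfloor$, and let $G$ be the least odd integer with $Gk\ge\log n$. Then (5) holds and $G=O((\log n)/d)$.

Choose $g\in[G]$ satisfying (6). Form a second sequence by toggling the flip of $(g,I_W)$ and keeping all other randomness. The two sequences have the same conditional distribution and the same instances in $W$. The learner reports the same estimates on both.

Let $h_g$ be defined from the first sequence, and let $\mathrm{err}'_W$ denote the error on the second. By Lemma 7,
$$\mathbb E[\mathrm{err}'_W(h_g)-\mathrm{err}_W(h_g)]=\frac\mu w\sum_{s\in I_W}\mathbb E[\phi_{h_g}(s)\sigma_g(s)]\ge\mu\Big(\frac14-2^{2-r}\Big)\ge\frac\mu8.$$
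The two estimation errors sum to at least $\mathrm{err}'_W(h_g)-\mathrm{err}_W(h_g)$, and they have equal expectations. Each expectation is therefore at least $\mu/16=\Omega(\sqrt{d/\log n})$. ∎

*Proof of Theorem 4, Part 2.* Let $G$ be the least odd integer that is at least $(220\log n/r)^{2/3}$, and set
$$k=\left\lceil\frac{\log n}G\right\rceil,\qquad\gamma=\frac1{16G},\qquad p=\frac{8\gamma}\mu.$$
Then $p\le\min\{1/2,G^{-1/2}\}$, so $110kp\le r/2+110\le r$ and (5) holds. Also, $\gamma=\Omega((d/\log n)^{2/3})$.

**Two more kinds of points.** Each time step independently receives one of three equally likely types, which have disjoint instance spaces.

- *Type 1.* The point is generated as above.
- *Type 2.* The instance is $(s,u)$, with $u$ a uniform real number in $[0,1]$, and the label is $+1$. A model with index $g$ and start time $a'$ predicts $+1$ exactly when $s\in(a',a'+2^{gk}]$ and $u\le1-g\gamma$. We call this time interval the model's *lifetime*.
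- *Type 3.* The instance is uniform in $[r]$, and the label is an independent uniform sign. Each model has an additional free table in $\{\pm1\}^r$ for these instances.

Type 2 forces the learner to choose an index suited to its window length. Type 3 penalizes short windows. The two types add at most $4+r$ to the VC dimension, which remains at most $d$ when $c_0$ is small.

For a model $h$ with index $g$ and lifetime $J$, define its *score*
$$Q(h)=\frac\mu{2w}\sum_{s\in W}\phi_h(s)\sigma_g(s)+(1-g\gamma)\frac{|W\cap J|}w.$$
Given the flips, the points of $W$ are independent, and $\mathrm{err}_W(h)$ has mean $(2-Q(h))/3$.

A class of VC dimension $O(r)$ has Rademacher complexity $O(\sqrt{r/w})$ on any $w$ points [DL01]. Symmetrization, which requires only independence, then gives an absolute constant $C_1$ with
$$\mathbb E\sup_h\Big|\mathrm{err}_W(h)-\frac{2-Q(h)}3\Big|\le C_1\sqrt{r/w}.\tag{7}$$

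**Some model has a high score.** Let $g^*$ be the least $g\in[G]$ with $2^{gk}\ge w$, and put $Q^*=\mu/2+1-g^*\gamma$. The lifetime of $h_{g^*}$ covers $W$, so Lemma 7 gives
$$\mathbb E[Q(h_{g^*})]\ge Q^*-2^{1-r}\ge Q^*-\gamma/2.$$

**The learner's model has a lower score.** Fix all randomness except the flips of the block $I_W$. This fixes the learner's model $\hat h$, its index $g$, and the signs $\phi_{\hat h}(s)$ for $s\in W$. There are three cases.

- If $g>g^*$, then $Q(\hat h)\le\mu/2+1-g\gamma\le Q^*-\gamma$.
- If $g\le g^*-2$, the lifetime covers at most half of $W$. So $Q(\hat h)\le\mu/2+1/2\le Q^*-\gamma$.
- If $g\in\{g^*-1,g^*\}$, then (6) holds. For $s\in I_W$, we have $\mathbb E[\phi_{\hat h}(s)\sigma_g(s)]\le1-2p$. Since $\mu p/4=2\gamma$,
$$\mathbb E[Q(\hat h)]\le\frac\mu2\Big(1-\frac p2\Big)+1-(g^*-1)\gamma=Q^*-\gamma.$$

Together with (7), these bounds show that the expected excess risk is at least $\gamma/6-2C_1\sqrt{r/w}$. This is at least $\gamma/12$ when $\sqrt{r/w}\le\gamma/(24C_1)$.

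**Short windows.** In the remaining case, $w/r=O(\gamma^{-2})$. Let $\Sigma_i$ be the sum of the labels in $W$ at the Type 3 instance $i$. The learner's table is chosen without seeing these labels. Replacing it by the best table therefore lowers the expected error by $\frac1{2w}\sum_{i=1}^r\mathbb E|\Sigma_i|$.

With $\lambda=w/(3r)$, we have $\mathbb E[\Sigma_i^2]=\lambda$ and $\mathbb E[\Sigma_i^4]\le\lambda+3\lambda^2$. Hölder's inequality gives
$$\mathbb E|\Sigma_i|\ge\frac{\mathbb E[\Sigma_i^2]^{3/2}}{\mathbb E[\Sigma_i^4]^{1/2}}\ge\frac\lambda{\sqrt{1+3\lambda}}.$$
The expected excess risk is thus at least $1/(6\sqrt{1+w/r})=\Omega(\gamma)$. ∎

*Proof of Theorem 4, Part 3.* Use the basic construction with $G=1$, $k=\lceil\log n\rceil$ and $p=r/(110k)$. Then $y_s=\sigma_1(s)z_{s,1}$, and (6) holds for every batch $W$.

Fix all randomness except the flip of $I_W$. The learner's predictions on $W$ are then fixed, and this flip reverses every label in $I_W$. So each point of $I_W$ is misclassified with probability at least $p$. Given the past, a batch of length $w$ thus contributes at least $pw/4$ expected mistakes. The batch lengths sum to $n$, so the learner makes at least $pn/4$ mistakes in expectation.

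By Lemma 7 with $W=[n]$, the best model makes at most $2^{1-r}n\le pn/8$ mistakes in expectation. The expected average regret is at least $p/8=\Omega(d/\log n)$. ∎

## B Proof of the Characterization

*Proof of Corollary 5.* If the VC dimension is finite, then $\rho\to0$ and Theorems 1–3 apply.

Otherwise, for any $n$, present $n$ distinct shattered instances with independent uniform labels. Some model labels all of them correctly, while the learner has expected error $1/2$ on any window or batch. The expected excess risk and the expected average regret are both $1/2$.

For estimation, pair each sequence with the one obtained by negating the labels in the announced window. The learner reports the same estimates for both. Some model has error 0 on one version of the window and error 1 on the other, so the expected estimation error is at least $1/2$. ∎
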